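\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\guard}{\operatorname{guard}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Truthful Revenue with Private Budgets and ROI Targets\\ Is NEXP-Hard at Inverse-Polynomial Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In automated bidding, the platform predicts the values of impressions, and each advertiser maximizes value subject to a private budget and a private return on investment (ROI) target. The dominant-strategy truthful auctions of this model have been characterized, but no efficient way to optimize over them is known. We determine the complexity of this problem for independent bidders whose type distributions are listed explicitly. Deciding whether the optimal expected revenue reaches a threshold is NEXP-complete, even with one item, equal public values and at most four types per bidder. Under the same restrictions, approximating it within a factor $1-n^{-\delta}$ is NEXP-hard for every fixed $\delta>0$, where $n$ is the number of bidders. Hence the optimal revenue has no deterministic fully polynomial-time approximation scheme, and this conclusion needs no complexity assumption. With many items, we also prove NP-hardness for some constant factor. The main proof shows that a bidder's two private constraints can leave the platform with just two good offers for her, and that coordinating these offers across bidders simulates a multi-prover interactive proof.
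\end{abstract}

\section{Introduction}
Advertisers on large platforms increasingly leave bidding to software. They state a budget and a target return on investment (ROI), the platform predicts what each impression is worth to them, and an automated agent buys as much value as the two constraints permit. Xing et al.~\cite{xing} turned this practice into an auction model with public values and two-dimensional private types. They characterized its truthful auctions and found that truthfulness forces irregular groups of types to receive the same value. They named this grouping as the obstacle to closed-form solutions and to linear programming methods, and proposed a family of rank score auctions, which they evaluated by experiment.

This leaves the question that Myerson~\cite{myerson} answered for classical bidders: \emph{given the distributions of the private types, what is the optimal truthful auction, and how much does it earn?} With public budgets, Balseiro et al.~\cite{balseiro22} solved the two-bidder case and some cases with more bidders. With both constraints private, Liu, Shen and Wang~\cite{liu} gave a truthful market-clearing auction that earns half of the first-best revenue. One could hope that a suitable notion of virtual value, or a better optimization method, would reach the optimum at least for a single item.

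In this work, we show that no efficient method can compute the optimum, or even approximate it to inverse-polynomial accuracy. The obvious algorithm guesses, for every type profile, why each misreport is unprofitable, and then solves an exponentially large linear program. This takes nondeterministic exponential time (NEXP), and we prove that the problem is complete for that class. The hard inputs contain no circuits and no correlation between bidders. Each is a table with at most four rows per bidder, where a row gives a budget, a ROI target and a probability.

The proof rests on two facts. First, a truthful auction chooses its offer to a bidder after seeing every type except hers, so it plays a hat-guessing game. Second, if an offer is too cheap, a type with a small budget and a loose ROI target takes it and consumes supply without paying more. We use such types to leave only two good offers for a bidder. Selling the item at the best prices then requires these binary choices to add up correctly on almost every profile, and this condition can check an exponentially long proof.

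Our contributions, all for dominant-strategy truthfulness and independent priors of finite support, are as follows.

\smallskip
\noindent $\bullet$ Deciding the optimal revenue is NEXP-complete for one item and at most four types per bidder. Approximation within $1-n^{-\delta}$ remains NEXP-hard for every fixed $\delta>0$ (Theorem~\ref{thm:main}).

\noindent $\bullet$ Unconditionally, the optimal revenue has no deterministic fully polynomial-time approximation scheme (FPTAS). Unless $\mathrm{NEXP}=\mathrm{PSPACE}$, auctions that are $(1-\eps)$-optimal cannot always be computed by circuits of size polynomial in the input and $1/\eps$, however much time is spent designing them (Corollary~\ref{cor:main}).

\noindent $\bullet$ Both private constraints matter. With one item, public ROI targets allow the first-best revenue, and public budgets reduce the problem to an exponential-size linear program (Proposition~\ref{prop:public}).

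\noindent $\bullet$ With many items and at most two types per bidder, approximation within some constant factor is NP-hard (Theorem~\ref{thm:many}).

\section{Preliminaries}
In this section, we recall the model of~\cite{xing} and state the design problem.

\subsection{Auction Model}
There are $n$ bidders and $m$ items. Bidder $i$ has a public value $v_{i,j}>0$ for item $j$ and a private type $t_i=(B_i,R_i)$, consisting of a budget $B_i\ge0$ and a ROI target $R_i>0$. An auction maps a reported profile $\bt$ to shares $q_{i,j}(\bt)\ge0$ with $\sum_iq_{i,j}(\bt)\le1$ and to payments $p_i(\bt)\ge0$. Bidder $i$ receives the value $x_i(\bt)=\sum_jv_{i,j}q_{i,j}(\bt)$. The shares can be read as fractions of divisible items, or as probabilities, in which case the constraints apply to expectations.

The most that a type $t=(B,R)$ can pay for value $x$ is
\[
P_t(x)=\min\{B,\;x/R\}.
\]
She \emph{can afford} the outcome $(x,p)$ if $p\le P_t(x)$. Her utility is then $x$, and otherwise it is $-\infty$. We often use the \emph{rate} $w=1/R$ and write the type as $\langle B,w\rangle$.

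\begin{definition}
An auction is \emph{truthful} if, whatever the others report, every bidder can afford the outcome of reporting her true type, and no other report gives her a higher utility.
\end{definition}

\subsection{Optimal Auction Design}
An instance $I$ lists the public values and, for each bidder, finitely many types with their probabilities. All numbers are rational, and $|I|$ is the encoding length. The types of different bidders are independent. Their distributions may differ, and one bidder's budget and ROI may be correlated. We write
\[
\OPT=\sup\Big\{\E\sum\nolimits_ip_i(\bt):\text{ the auction is truthful}\Big\}.
\]
Drawing one of several truthful auctions at random does not increase this quantity. To \emph{approximate $\OPT$ within $1-\eps$} is to output a number in $[(1-\eps)\OPT,\OPT]$.

\section{Complexity of Optimal Auctions}
In this section, we describe truthful auctions by menus and state our results. All proofs are in the appendix.

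\subsection{Truthful Auctions as Menus}
A \emph{menu} $M$ is a finite set of outcomes $(x,p)$ that contains $(0,0)$; we omit $(0,0)$ when listing a menu. Type $t$ \emph{takes} the largest value $x(M,t)$ among the outcomes she can afford. We will repeatedly use the immediate consequence
\begin{equation}\label{eq:imitate}
x=x(M,t)\ \text{ and }\ P_{t'}(x)\ge P_t(x)\quad\Longrightarrow\quad x(M,t')\ge x .
\end{equation}
A \emph{menu system} specifies a menu $M_i(\bt_{-i})$ for every bidder $i$ and every $\bt_{-i}$ in the support of the prior. It is \emph{feasible} if, on every profile in the support, the values $x_i=x(M_i(\bt_{-i}),t_i)$ can be delivered together. Its revenue is $\E\sum_iP_{t_i}(x_i)$. The next lemma combines the taxation principle with the maximum payment rule of~\cite[Theorem~3.4]{xing}.

\begin{lemma}\label{lem:menu}
$\OPT$ is the supremum of the revenues of feasible menu systems. It is unchanged if true and reported types are restricted to the supports.
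\end{lemma}

Since $\sum_iP_{t_i}(x_i)$ is the liquid welfare, $\OPT$ is also the optimal expected liquid welfare of truthful auctions. Our results on $\OPT$ therefore cover both objectives.

\subsection{Main Results}
Call an instance \emph{elementary} if it has one item, all bidders have the same public value for it, and every bidder has at most four types.

\begin{theorem}\label{thm:main}
Deciding whether $\OPT\ge K$, given an instance and a rational $K$, is NEXP-complete. Moreover, for every language $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps each word $\xi$ to an elementary instance and rationals $K,\eps>0$ such that
\[
\xi\in\mathcal L\ \Longrightarrow\ \OPT\ge K,
\qquad\qquad
\xi\notin\mathcal L\ \Longrightarrow\ \OPT\le(1-\eps)K .
\]
Here $1/\eps$ and all numerators and denominators in the instance are bounded by a polynomial in $|\xi|$. In particular, for every fixed $\delta>0$, approximating $\OPT$ within $1-n^{-\delta}$ is NEXP-hard on elementary instances.
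\end{theorem}

The hardness thus persists when the instance is written in unary. It also confirms the difficulty with linear programming noted in~\cite{xing}: unless $\mathrm{EXP}=\mathrm{NEXP}$, no linear program constructible in exponential time gives $\OPT$ to this accuracy. We record two further consequences.

\begin{corollary}\label{cor:main}
The following hold for elementary instances.
\begin{enumerate}[(1)]
\item There is a constant $\delta>0$ such that no deterministic algorithm, given $I$ and $\eps$, approximates $\OPT$ within $1-\eps$ in time $O(2^{(|I|/\eps)^\delta})$.
\item Suppose that for all $I$ and $\eps$ some truthful auction earns at least $(1-\eps)\OPT$, and its shares and payments on the support are rationals computed by a Boolean circuit of size polynomial in $|I|/\eps$. Then $\mathrm{NEXP}=\mathrm{PSPACE}$.
\end{enumerate}
\end{corollary}

Part~(1) is unconditional and concerns the value of the optimum. Part~(2) concerns the auctions themselves. It applies to any efficiently evaluated family with polynomially many bits of parameters, such as tuned rank scores or neural networks.

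We call a constraint \emph{public} if it is constant on the support of each bidder's prior.

\begin{proposition}\label{prop:public}
Suppose there is one item. If ROI targets are public, a greedy truthful auction earns the first-best revenue $\max\sum_iP_{t_i}(x_i)$ on every profile in the support. If budgets are public, $\OPT$ is the value of a linear program of exponential size and is computable in deterministic exponential time.
\end{proposition}

With many items, a constant loss is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:many}
There is a constant $\eps_0>0$ such that approximating $\OPT$ within $1-\eps_0$ is NP-hard when the number of items is part of the input, even with at most two types per bidder.
\end{theorem}

\section{Hard Market Design}\label{sec:design}
In this section, we construct the instances of Theorem~\ref{thm:main}. We first obtain a hard guessing game whose referee sees only a sum of small integers. We then design bidders who make the platform play this game.

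\subsection{Guessing Games}
The \emph{value} of a game is the largest winning probability of a strategy. Our starting point is a probabilistic form of the dependency quantified formulas of Peterson and Reif~\cite{pr}.

\begin{definition}
A \emph{dependency game} consists of $N\ge1$ coins, $J\ge1$ sets of coins $D_1,\dots,D_J$, and a Boolean circuit $C$. A strategy is a list of functions $\alpha_k:\{0,1\}^N\to\{0,1\}$, where $\alpha_k$ depends only on the coins in $D_k$. For uniformly random $r\in\{0,1\}^N$, the strategy wins if $C(r,\alpha_1(r),\dots,\alpha_J(r))=1$.
\end{definition}

\begin{lemma}\label{lem:dep}
For every $\mathcal L\in\mathrm{NEXP}$, a polynomial-time algorithm maps each word $\xi$ to a dependency game and a number $\gamma_0>0$, with $1/\gamma_0$ a polynomially bounded integer, such that the value is $1$ if $\xi\in\mathcal L$ and at most $1-\gamma_0$ otherwise.
\end{lemma}

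This lemma rearranges the proof system of Babai, Fortnow and Lund~\cite{bfl} so that each question is just a subset of independent coins. An auction has less structure still: each offer is blind to only one type, and one item imposes only one linear constraint. The next game reflects both restrictions.

\begin{definition}
In a \emph{load game}, each player $k$ has an independent uniform bit $u_k$ and four positive integer loads
\[
\lambda_k(0,1)<\lambda_k(0,0)<\lambda_k(1,0)<\lambda_k(1,1).
\]
There is a target set $Z\subseteq\{1,\dots,\Lambda\}$, where $\Lambda=\sum_k\lambda_k(1,1)$. A strategy gives each player an action $s_k(u_{-k})\in\{0,1\}$ that depends only on the other players' bits. It wins if the total load $T(u)=\sum_k\lambda_k(u_k,s_k(u_{-k}))$ belongs to $Z$.
\end{definition}

\begin{lemma}\label{lem:load}
From a dependency game one can construct, in polynomial time, a load game and an integer $Q\ge1$, with $\Lambda$ and $Q$ polynomially bounded, such that:
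\begin{enumerate}[(1)]
\item if the dependency game has value $1$, so does the load game;
\item if the load game has value $1-\theta$, the dependency game has value at least $1-Q\theta$.
\end{enumerate}
\end{lemma}

The difficulty is that a polynomially bounded sum carries only logarithmically many bits, so the referee cannot read the input of $C$. We let a logarithmic number of players spell out the names of three wires of $C$, and the referee checks only these wires. Because these players cannot see their own bits, all the checks must refer to one common assignment.

\subsection{Bidders with Two Good Menus}
We account for each unit of value at a cost of one. The \emph{profit} of a menu $M$ for a given bidder is
\[
\pi(M)=\E_t\big[P_t(x(M,t))-x(M,t)\big],
\]
where $t$ is drawn from her prior. Each of our bidders has one or two \emph{main} types and some rare \emph{guard} types. For $0<e\le B$, the type $\guard(B,e)=\langle B,B/e\rangle$ pays her whole budget as soon as she receives value $e$. For this type,
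\begin{equation}\label{eq:guard}
P_t(x)-x\le B-\max\{e,x\},\qquad\text{with equality if }x\ge e .
\end{equation}
Any value that a guard takes beyond $e$ is a pure loss. Table~\ref{tab:types} defines two kinds of bidders, using small parameters $\mu,\eta\in(0,1]$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Bidder & Role & Type & Weight\\
\midrule
Filler of size $f\ge2$ & main & $\langle f,1\rangle$ & $1$\\
 & guard & $\guard(f-\frac14,\eta)$ & $\mu$\\
\midrule
Switch with loads $a<b<c<d$ & main $0$ & $\langle w_0b,w_0\rangle$ & $1$\\
 & main $1$ & $\langle w_1S,w_1\rangle$ & $1$\\
 & first guard & $\guard(w_1d,a)$ & $2\mu$\\
 & second guard & $\guard(w_1S,c)$ & $\kappa\mu$\\
\bottomrule
\end{tabular}
\caption{Each bidder's probabilities are proportional to her weights. For a switch, $a,b,c,d$ are the loads of one player of a load game, $S=3\Lambda$, $w_0=1+\mu$, $w_1=1+3\mu$ and $\kappa=3+\frac{2c-a-b}{d-c}$.}
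\label{tab:types}
\end{table}

A filler should receive almost nothing or almost $f$, because her guard would take any intermediate offer.

\begin{lemma}\label{lem:filler}
A filler of size $f$ has a maximum profit $\pi^*$, and the following hold.
\begin{enumerate}[(1)]
\item From any menu $M$, each of her types takes a value within distance $\frac2\mu(\pi^*-\pi(M))$ of the set $A_f=[0,\eta]\cup[f-\frac14,f]$.
\item For every $x\in\{0\}\cup(f-\frac14,f]$, there is a menu of profit $\pi^*$ from which the main type takes $x$ and the guard takes $\eta$.
\end{enumerate}
\end{lemma}

A switch links the values of two different types. If main type~$1$ receives at most $d$, the first guard can imitate her, so serving main type~$0$ causes no further loss. The best values are then $(b,c)$. If main type~$1$ receives more than $d$, the first guard can no longer afford that outcome and imitates main type~$0$. The best values are then close to $(a,d)$. The weight $\kappa$ makes these two choices tie.

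\begin{lemma}\label{lem:switch}
Let $\mu\le1/S$. The switch for a player with loads $\lambda(\cdot,\cdot)$ has a maximum profit $\pi^*$, and the following hold.
\begin{enumerate}[(1)]
\item Every menu $M$ determines an action $s\in\{0,1\}$ such that, for both $u\in\{0,1\}$, main type $u$ takes a value within distance $\frac S\mu(\pi^*-\pi(M))$ of $\lambda(u,s)$.
\item For each $s\in\{0,1\}$, there is a menu $M^s$ of profit at least $\pi^*-\eta$ from which main type $u$ takes a value in $[\lambda(u,s),\lambda(u,s)+\eta]$ and no type takes more than $\lambda(1,1)+\eta$.
\end{enumerate}
\end{lemma}

\subsection{The Market}
Fix a load game and a number $\gamma\in(0,1]$, and set
\begin{equation}\label{eq:params}
S=3\Lambda,\qquad \mu=\frac{\gamma}{100S^3},\qquad \tau=\frac{\gamma\mu}{100S},\qquad \eta=\frac{\gamma\tau}{200S}.
\end{equation}
There is one item, worth $S$ to every bidder, so feasibility means $\sum_ix_i\le S$. The bidders are a switch for each player, a filler of size $S-z$ for each $z\in Z$, and a \emph{residual} bidder whose only type is $\langle S,1-\tau\rangle$. Let $\Pi=S+\sum_i\pi_i^*$, where the sum runs over switches and fillers.

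If the switches take a total in $Z$, one filler absorbs the rest of the item. Otherwise some of it goes to the residual bidder at the discount $\tau$. This discount is too small to justify distorting a menu, but it can be detected in the revenue.

\begin{lemma}\label{lem:market}
If the load game has value $1$, then $\OPT\ge\Pi-\gamma\tau/50$. If it has value at most $1-\gamma$, then $\OPT\le\Pi-\gamma\tau/25$.
\end{lemma}

\section{Related Work}
Aggarwal, Badanidiyuru and Mehta~\cite{abm} formulated automated bidding as value maximization under constraints. Balseiro et al.\ studied optimal mechanisms for such bidders under several information structures~\cite{balseiro21} and with public budgets~\cite{balseiro22}. The model with both constraints private, its characterization and the value grouping phenomenon are due to Xing et al.~\cite{xing}. Lu, Xu and Zhang~\cite{lu} and Liu, Shen and Wang~\cite{liu} designed truthful approximations to the first-best revenue, and Zhuang et al.~\cite{zhuang} studied revenue with private values and ROI constraints. Hardness results are known for finding or optimizing over equilibria of fixed auction formats~\cite{ckk,agps,hly}. We know of no earlier hardness result for optimizing over all truthful auctions in the model of~\cite{xing}.

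For quasi-linear bidders with independent types, the single-item problem is solved by Myerson's auction~\cite{myerson}. Optimal Bayesian incentive compatible auctions for additive bidders admit efficient algorithms even with many items~\cite{cdw}. Known lower bounds include NP-hardness for deterministic mechanisms~\cite{cs}, APX-hardness for deterministic auctions with correlated bidders~\cite{pp}, and \#P-hardness for many items~\cite{ddt} and for public projects~\cite{gnr}. These bounds exclude polynomial time only under complexity assumptions. Hardness for NEXP excludes it outright, and our bound holds for approximation with one item.

Our proof uses several established ideas. The connection between truthful auctions and hat-guessing was used by Aggarwal et al.~\cite{afghis} to derandomize auctions. Exact dependency games come from~\cite{pr}. Lemma~\ref{lem:dep} uses the oracle proofs and multilinearity test of~\cite{bfl,fglss}, together with the variable-by-variable checking of Lund et al.~\cite{lfkn}. Reading digits from a sum is the usual device in reductions to subset sum. Our contributions are the reduction to a single polynomially bounded sum with an inverse-polynomial gap, and its realization by budgets and ROI targets.

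\section{Conclusion}
We have shown that deciding the optimal truthful revenue from independent bidders with private budgets and ROI targets is NEXP-complete, and that it stays hard at inverse-polynomial accuracy with one item and four types per bidder. These are worst-case results, and they use asymmetric priors in which a bidder's budget and ROI are correlated. They leave open whether one item admits a polynomial-time algorithm for each fixed accuracy, whether constant-factor approximation with many items is NEXP-hard, and what happens for identically distributed bidders.

\appendix
\section{Detailed Proofs for Results}
We prove the lemmas first and then derive the main results from them.

\subsection{Proof of Lemma \ref{lem:menu}}
\begin{proof}
Take an auction that is truthful on the supports. Let $M_i(\bt_{-i})$ consist of $(0,0)$ and the outcomes of all types in the support of bidder $i$. By truthfulness, $t_i$ takes exactly $x_i(\bt)$, and $p_i(\bt)\le P_{t_i}(x_i(\bt))$. So this menu system is feasible and earns at least as much as the auction.

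Conversely, take a feasible menu system. Delete every outcome, other than $(0,0)$, whose value no type in the support takes. Each remaining value can be delivered to its bidder if the others receive nothing. On an arbitrary reported profile, give bidder $i$ the menu $M=M_i(\bt_{-i})$ if $\bt_{-i}$ is in the support, and $M=\{(0,0)\}$ otherwise. Deliver $x=x(M,t_i)$ and charge $P_{t_i}(x)$.

If some report is outside its support, at most one bidder receives a positive value. Hence the allocation is always feasible. A bidder can afford her truthful outcome. If her true type $t'$ can afford the outcome $(x,P_{t_i}(x))$ of a report $t_i$, then $x(M,t')\ge x$ by~\eqref{eq:imitate}, so that report does not help her. The auction is truthful on all types and has the revenue of the menu system.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dep}}
We use two published results.

\smallskip
\noindent\textbf{Oracle proofs}~\cite{bfl}. For every $\mathcal L\in\mathrm{NEXP}$ there is a probabilistic polynomial-time oracle machine $\mathcal V$ with the following property. If $\xi\in\mathcal L$, some oracle makes $\mathcal V$ accept with probability $1$. If $\xi\notin\mathcal L$, every oracle makes it accept with probability at most $1/2$.

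\smallskip
\noindent\textbf{Multilinearity test}~\cite{bfl,fglss}. There is a polynomial $\psi$ such that the following holds for every $\ell$ and every finite field $\F$ with $|\F|\ge\psi(\ell)$. Let $f:\F^\ell\to\F$. Suppose that for each coordinate $h$, the function $f$ agrees on all but a $1/\psi(\ell)$ fraction of points with a function that is affine on every line in direction $h$. Then $f$ agrees with a multilinear polynomial on all but a $1/10$ fraction of points.

\begin{proof}
By padding, assume that on input $\xi$ the machine uses a coin string $\omega$ of fixed length and makes $k$ queries in $\{0,1\}^\ell$. Let $\F$ have as its size the least power of two that is at least $\max\{\psi(\ell),10\ell\}$, and put $\gamma_0=1/|\F|$. The coins of the game encode $\omega$ and a uniform point $y\in\F^\ell$. The answers, encoded in bits, are:
\begin{itemize}
\item an element $f\in\F$, depending only on $y$;
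\item for each $h\le\ell$, a univariate polynomial $G_h$ of degree at most one, depending only on $y_{-h}$;
\item bits $c_1,\dots,c_k$, depending only on $\omega$;
\item for each $j\le k$ and $h\le\ell$, a univariate polynomial $L_{j,h}$ of degree at most one, depending only on $\omega$ and $y_{<h}$.
\end{itemize}
The circuit runs $\mathcal V$ with coins $\omega$ and oracle answers $c_1,\dots,c_k$, and obtains its queries $z^1,\dots,z^k$. It accepts if all of the following hold:
\begin{enumerate}[(a)]
\item $G_h(y_h)=f$ for all $h$;
\item this run of $\mathcal V$ accepts;
\item for all $j$, we have $L_{j,1}(z^j_1)=c_j$, \ $L_{j,h+1}(z^j_{h+1})=L_{j,h}(y_h)$ for $h<\ell$, \ and $L_{j,\ell}(y_\ell)=f$.
\end{enumerate}

If $\xi\in\mathcal L$, let $g$ be the multilinear extension of an oracle that is always accepted. Answer with $f=g(y)$, $G_h(X)=g(y_{<h},X,y_{>h})$, the oracle's answers $c_j=g(z^j)$, and
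\begin{equation}\label{eq:honest}
L^*_{j,h}(X)=g(y_{<h},X,z^j_{>h}).
\end{equation}
These answers respect the dependencies and always pass.

Now let $\xi\notin\mathcal L$, and suppose a strategy wins with probability above $1-\gamma_0\ge9/10$. By~(a) and the multilinearity test, there is a multilinear $g$ with $\Pr[f\ne g(y)]\le1/10$. Consider the oracle that answers $1$ at $z$ exactly when $g(z)=1$. For at least half of the strings $\omega$, the machine rejects this oracle. Fix such an $\omega$ for which~(b) holds. Then some $c_j$ differs from the oracle's answer at $z^j$, and so $c_j\ne g(z^j)$. Fix this $j$, which depends only on $\omega$, and define $L^*_{j,h}$ by~\eqref{eq:honest}.

Suppose that (c) holds and $f=g(y)$. Then $L_{j,1}\ne L^*_{j,1}$, since they differ at $z_1^j$. Let $h$ be the largest index with $L_{j,h}\ne L^*_{j,h}$. If $h<\ell$, then
\[
L_{j,h}(y_h)=L_{j,h+1}(z^j_{h+1})=L^*_{j,h+1}(z^j_{h+1})=L^*_{j,h}(y_h).
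\]
If $h=\ell$, the same equality follows from $f=g(y)$. For each fixed $h$, both polynomials are determined by $\omega$ and $y_{<h}$, so the probability that they are distinct but agree at $y_h$ is at most $1/|\F|$. Altogether, the strategy wins with probability at most $\frac12+\frac1{10}+\frac{\ell}{|\F|}\le\frac7{10}$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:load}}
\begin{proof}
Number the coins $0,\dots,N-1$. Convert $C$ into a CNF formula $\varphi$ with at most three literals per clause. It has a variable $\mathsf r_i$ for each coin, a variable $\mathsf a_k$ for each answer, and a variable for each gate. An assignment to the coins and answers extends to a satisfying assignment exactly when $C$ accepts it. Add unused variables so that the variable set $V$ has size $2^h$, and identify $V$ with $\{0,1\}^h$.

\smallskip
\noindent\textbf{Players and rules.} There are $N$ \emph{coin players}, whose bits form $r$. A coin player \emph{fires} if her action is $1$. There are also three blocks of $h$ \emph{address players}, whose bits spell an address $e=(e_1,e_2,e_3)\in V^3$. A choice of bits and actions is \emph{legal} if it obeys the following rules.
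\begin{enumerate}[(R1)]
\item All players of block $j$ take the same action. We read it as a claim about the value of the variable $e_{j+1}$, with indices modulo $3$.
\item Claims about the same variable agree, and the claims satisfy every clause of $\varphi$ whose variables all occur in $e$.
\item If $e=(\mathsf r_i,\mathsf r_i,\mathsf r_i)$, then coin player $i$ alone fires, and her bit equals the claim about $\mathsf r_i$.
\item If $e=(\mathsf a_k,\mathsf r_i,\mathsf r_i)$ with $i\notin D_k$, then the action of coin player $i$ equals the claim about $\mathsf a_k$, and no other coin player fires.
\item At every other address, no coin player fires.
\end{enumerate}

\noindent\textbf{Loads.} Number the address players $0,\dots,3h-1$. Player $l$ has the loads $4^l,\,2\cdot4^l,\,3\cdot4^l,\,4\cdot4^l$, assigned in the required order. Put $U=4^{3h}=|V|^6$ and $H=4N^2$. Give coin player $i$ with bit $u$ the code $\chi(i,u)=2N+2i+u\in[2N,4N)$, and set
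\[
\lambda_i(0,1)=U\chi(i,0),\quad \lambda_i(0,0)=UH,\quad \lambda_i(1,0)=2UH,\quad \lambda_i(1,1)=U\big(2H+\chi(i,1)\big).
\]
These loads are in the required order, and $\Lambda=O(|V|^6N^3)$.

Write the total load as $T=\sum_{l<3h}4^l+T_0+UT_1$ with $0\le T_0<U$. The base-$4$ digits of $T_0$ give the bit and the action of every address player. The codes of the firing players sum to less than $H$, so their sum is $T_1\bmod H$. This sum is $0$ if nobody fires and at least $4N$ if two or more players fire. If exactly one player fires, it lies in $[2N,4N)$ and identifies her and her bit. Since two firing players are never legal, legality can be decided from $T$ in polynomial time. Let $Z$ be the set of numbers in $\{1,\dots,\Lambda\}$ that this procedure declares legal.

\smallskip
\noindent\textbf{Part (1).} Let $\alpha$ always win, and let $X_r$ be a satisfying assignment that extends $(r,\alpha(r))$. The players of block $j$ play $X_r(e_{j+1})$, which does not depend on their own bits. Coin player $i$ plays $1$ at $(\mathsf r_i,\mathsf r_i,\mathsf r_i)$, plays $\alpha_k(r)$ at $(\mathsf a_k,\mathsf r_i,\mathsf r_i)$ when $i\notin D_k$, and plays $0$ elsewhere. This does not depend on $r_i$. All the rules hold.

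\smallskip
\noindent\textbf{Part (2).} Fix a strategy that loses with probability $\theta$. Call $r$ \emph{good} if the play is legal at every address. A uniform $r$ fails to be good with probability at most $\beta=|V|^3\theta$.

Fix a good $r$, and let $F_j(e)$ be the common action of block $j$. Flipping the bit of one player in block $j$ does not change her action, and hence does not change $F_j$. So $F_j$ does not depend on $e_j$. Let $X_r(v)$ be the common claim at the address $(v,v,v)$. At the address $(e_2,e_2,e_3)$, blocks $1$ and $3$ both make a claim about $e_2$. Therefore
\[
F_1(e_1,e_2,e_3)=F_1(e_2,e_2,e_3)=F_3(e_2,e_2,e_3)=F_3(e_2,e_2,e_2)=X_r(e_2).
\]
The same argument with the blocks rotated shows that every claim at every address agrees with $X_r$. By~(R2), $X_r$ satisfies $\varphi$, and by~(R3), $X_r(\mathsf r_i)=r_i$ for all $i$.

Define $f_k(r)=X_r(\mathsf a_k)$ for good $r$ and $f_k(r)=0$ otherwise. Then $C(r,f_1(r),\dots,f_J(r))=1$ for good $r$. If two good strings differ only in a coordinate $i\notin D_k$, then $f_k$ has the same value on both. Indeed, by~(R4) this value is the action of coin player $i$ at $(\mathsf a_k,\mathsf r_i,\mathsf r_i)$, and she does not see her bit.

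Let $r'$ be an independent uniform string. Let $r^{(k)}$ agree with $r$ on $D_k$ and with $r'$ elsewhere. Pass from $r$ to $r^{(k)}$ by replacing the coordinates outside $D_k$ one at a time, in a fixed order. This path has at most $N+1$ strings, and each is uniformly distributed. With probability at least $1-J(N+1)\beta$, all strings on all $J$ paths are good. In that case $r$ is good and $f_k(r^{(k)})=f_k(r)$ for every $k$. Fix an $r'$ for which this probability bound holds over $r$ alone. Then $\alpha_k(r)=f_k(r^{(k)})$ depends only on the coins in $D_k$, and this strategy wins with probability at least $1-Q\theta$, where $Q=J(N+1)|V|^3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:filler}}
\begin{proof}
Put $\pi^*=\mu(f-\frac14-\eta)/(1+\mu)$. Suppose the main type takes $x$ and the guard takes $g$. The main type's profit is $-(x-f)^+$, so~\eqref{eq:guard} gives
\[
(1+\mu)\big(\pi^*-\pi(M)\big)\ \ge\ (x-f)^++\mu(g-\eta)^+ .
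\]
Thus $\pi(M)\le\pi^*$, and the distance bound holds for $g$. It also holds for $x$ when $x>f-\frac14$. If $x\le f-\frac14$, the guard can pay at least $x$ for value $x$. Then $g\ge x$ by~\eqref{eq:imitate}, so $(x-\eta)^+\le(g-\eta)^+$ and the bound holds again.

For part (2), use the menu $\{(\eta,f-\frac14)\}$ if $x=0$, and add $(x,x)$ otherwise. The main type cannot afford the first outcome, and the guard cannot afford the second. Each can afford the outcome meant for her, and the profit is $\pi^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:switch}}
\begin{proof}
Action $0$ corresponds to the values $(b,c)$ for main types $(0,1)$, and action $1$ to $(a,d)$. Since $1\le a<b<c<d\le\Lambda$ are integers, we have $3+1/\Lambda\le\kappa\le2\Lambda$. The guards have total weight $(2+\kappa)\mu\le S\mu\le1$, so the total weight $W$ lies in $[2,3]$. By the choice of $\kappa$, we may define
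\[
F^*=b+(1-\kappa)c=-a+(3-\kappa)d .
\]
Put $C_0=2w_1d+\kappa w_1S$ and $\pi^*=\mu(C_0+F^*)/W$.

Suppose main types $0$ and $1$ take $x$ and $y$ from $M$. The profit from main type~$0$ is
\[
\mu\min\{x,b\}-(x-b)^+\le\mu\big(b-|x-b|\big),
\]
and that from main type~$1$ is at most $3\mu y$.

We apply~\eqref{eq:imitate} to the guards. The budget and rate of the second guard are at least those of main type~$1$, so she takes at least $y$. The budget and rate of the first guard are at least those of main type~$0$, so she takes at least $x$. If $y\le d$, the first guard can pay $w_1y$ for value $y$, so she also takes at least $y$. Let $\tilde x=y$ if $y\le d$, and $\tilde x=x$ otherwise. By~\eqref{eq:guard},
\begin{equation}\label{eq:F}
W\pi(M)\le\mu(C_0+F),\qquad F=b-|x-b|+3y-2\max\{a,\tilde x\}-\kappa\max\{c,y\}.
\end{equation}

\noindent $\bullet$ If $y\le d$, set $s=0$. We have
\[
3y-2\max\{a,y\}-\kappa\max\{c,y\}\le y-\kappa\max\{c,y\}\le(1-\kappa)c-|y-c|,
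\]
and so $F\le F^*-|x-b|-|y-c|$.

\noindent $\bullet$ If $y>d$, set $s=1$. We have
\[
b-|x-b|-2\max\{a,x\}\le x-2\max\{a,x\}=-a-|x-a|,
\]
and the remaining terms equal $(3-\kappa)y$. So $F\le F^*-|x-a|-(\kappa-3)|y-d|$.

\smallskip
In both cases,
\[
\pi^*-\pi(M)\ge\frac{\mu}{3\Lambda}\big(|x-\lambda(0,s)|+|y-\lambda(1,s)|\big),
\]
which proves part (1).

For part (2), let
\[
M^0=\{(b,w_0b),\ (c,w_1c)\},\qquad M^1=\{(a,w_0a),\ (d+\eta,\,w_1(d+\eta))\}.
\]
From $M^0$, main type~$0$ takes $b$ and the other three types take $c$. From $M^1$, main type~$0$ and the first guard take $a$, because the second outcome exceeds their budgets. The other two types take $d+\eta$. For both menus, \eqref{eq:F} holds with equality. This gives $\pi(M^0)=\pi^*$ and $\pi(M^1)=\pi^*-\mu(\kappa-3)\eta/W\ge\pi^*-\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:market}}
\begin{proof}
Sums over $i$ run over switches and fillers. There are at most $2\Lambda\le S$ of them, and $\Lambda\ge4$. Let $\mathcal E$ be the event that all of them have main types. Each is a guard with probability at most $S\mu$, so
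\[
\Pr[\text{not }\mathcal E]\le S^2\mu\le\tfrac12 .
\]
Given $\mathcal E$, the profile is determined by the indices $u$ of the switches' main types, and $u$ is uniform.

For a feasible menu system, define the \emph{regret} and the \emph{slack}
\[
\rho(\bt)=\sum_i\big(\pi^*_i-\pi_i(M_i(\bt_{-i}))\big)\ge0,\qquad \sigma(\bt)=S-\sum_ix_i(\bt)\ge0 .
\]
Since $t_i$ is independent of $\bt_{-i}$, bidder $i$ pays $\E\,\pi_i(M_i(\bt_{-i}))+\E\,x_i$ in expectation. The residual bidder pays at most $(1-\tau)\sigma$. Hence
\begin{equation}\label{eq:account}
\text{revenue}\le\Pi-\E\rho-\tau\,\E\sigma,
\end{equation}
with equality if the residual bidder always receives $\sigma$.

\smallskip
\noindent\textbf{The game has value $1$.} Fix a strategy that always wins. Offer switch $k$ the menu $M^{s_k(u_{-k})}$ if no other bidder is a guard, and $M^0$ otherwise. Offer the filler for $z$ a menu from Lemma~\ref{lem:filler}(2). Use $x=S-z-S\eta$ if no other bidder is a guard and $T(u)=z$, and use $x=0$ otherwise. This is allowed because $S\eta<\frac14$. Offer the residual bidder $(\sigma,0)$. No menu depends on its recipient's type.

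On $\mathcal E$, the switches take a total in $[T(u),T(u)+S\eta]$, one filler takes $S-T(u)-S\eta$, and the other fillers take nothing. So $0\le\sigma\le S\eta$. Outside $\mathcal E$, every filler of main type takes nothing and every filler of guard type takes $\eta$. So $\sum_ix_i\le\Lambda+S\eta\le S$. The system is therefore feasible, with $\rho\le S\eta$ and $\E\sigma\le S\eta+S^3\mu$. Its revenue is at least
\[
\Pi-2S\eta-\tau S^3\mu=\Pi-\gamma\tau/50 .
\]

\noindent\textbf{The game has value at most $1-\gamma$.} Suppose a feasible menu system earns more than $\Pi-\gamma\tau/25$. By~\eqref{eq:account}, $\E\rho\le\tau$ and $\E\sigma\le\gamma/25$. Conditioning on $\mathcal E$ at most doubles these expectations, so Markov's inequality gives
\[
\Pr\Big[\rho>\frac{\mu}{4S}\ \text{ or }\ \sigma>\frac14\ \Big|\ \mathcal E\Big]\le\frac{8S\tau}{\mu}+\frac{8\gamma}{25}=\frac{2\gamma}5 .
\]
On $\mathcal E$, the menu of switch $k$ is a function of $u_{-k}$. Let $s_k(u_{-k})$ be the action that Lemma~\ref{lem:switch} assigns to it. This is a strategy for the load game. We show that it wins whenever $\rho\le\mu/(4S)$ and $\sigma\le\frac14$. Its winning probability is then above $1-\gamma$, a contradiction.

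Round the value of switch $k$ to $\lambda_k(u_k,s_k)$, and round that of the filler for $z$ to a nearest point $\hat x_z$ of $A_{S-z}$. By Lemmas~\ref{lem:filler} and~\ref{lem:switch}, the total change is at most $(S/\mu)\rho\le\frac14$. Therefore
\begin{equation}\label{eq:window}
S-\tfrac12\le T(u)+\sum_{z\in Z}\hat x_z\le S+\tfrac14 .
\end{equation}
Call a filler \emph{active} if $\hat x_z\ge S-z-\frac14$; otherwise $\hat x_z\le\eta$. With no active filler, the middle of~\eqref{eq:window} is at most $\Lambda+\Lambda\eta<S-\frac12$. With two or more, it is at least $4\Lambda-\frac12>S+\frac14$. So exactly one filler, say the one for $z$, is active, and the rounded fillers total between $S-z-\frac14$ and $S-z+\Lambda\eta$. By~\eqref{eq:window}, $|T(u)-z|\le\frac12+\Lambda\eta<1$. Both numbers are integers, so $T(u)=z\in Z$.

Lemma~\ref{lem:menu} turns the two bounds on menu systems into the bounds on $\OPT$.
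\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\textbf{Membership.} By Lemma~\ref{lem:menu}, it suffices to consider the exponentially many profiles in the support. For every $i$, every $\bt_{-i}$, every true type $t=(B,R)$ and every report $t'$, guess one of the conditions
\[
x_i(t',\bt_{-i})\le x_i(t,\bt_{-i}),\qquad p_i(t',\bt_{-i})>B,\qquad p_i(t',\bt_{-i})>x_i(t',\bt_{-i})/R .
\]
Add the constraints on the shares, together with $0\le p_i\le B_i$ and $p_i\le x_i/R_i$. The result is an exponential-size system of linear inequalities, some of them strict. The truthful auctions are exactly the solutions of these finitely many systems.

Linear programming decides in exponential time whether a system is solvable, by maximizing a common slack in its strict inequalities. If it is solvable, the closure of its solution set is obtained by making the inequalities weak, so a second linear program gives the supremum of its revenue. Since $\OPT$ is the largest of these suprema, we accept if the guessed one is at least $K$.

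\smallskip
\noindent\textbf{Hardness.} Apply Lemmas~\ref{lem:dep} and~\ref{lem:load}, and put $\gamma=\gamma_0/Q$. The load game has value $1$ if $\xi\in\mathcal L$, and value at most $1-\gamma$ otherwise. Its market is an elementary instance. Since $\Lambda$ and $1/\gamma$ are polynomially bounded integers, Table~\ref{tab:types} and~\eqref{eq:params} show that all its numbers are ratios of polynomially bounded integers. The formulas for $\pi_i^*$ give $\Pi$ in polynomial time.

Each $\pi_i^*$ is nonnegative, because the menu $\{(0,0)\}$ has profit zero. It is at most $2S$, because no budget exceeds $2S$. Hence $S\le\Pi\le3S^2$. By Lemma~\ref{lem:market}, we may take
\[
K=\Pi-\frac{\gamma\tau}{50},\qquad \eps=\frac{\gamma\tau}{150S^2}.
\]
Finally, adding bidders with budget zero does not change $\OPT$. For fixed $\delta$, polynomially many of them make $n^{-\delta}\le\eps/2$. An approximation within $1-\eps/2$ distinguishes the two cases.
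\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}
\begin{proof}
(1) By the time hierarchy theorem, some language $\mathcal L\in\mathrm{EXP}$ cannot be decided in deterministic time $O(2^{|\xi|})$. For the reduction of Theorem~\ref{thm:main}, choose $c$ such that $2|I|/\eps\le|\xi|^c$ for all long words, and put $\delta=1/(2c)$. An algorithm as in the statement, run with accuracy $\eps/2$, would decide $\mathcal L$ in time $2^{O(\sqrt{|\xi|})}$.

(2) Reduce any $\mathcal L\in\mathrm{NEXP}$ to $(I,K,\eps)$, and enumerate all circuits of the size promised for accuracy $\eps/2$. For each circuit, run through all profiles and misreports in the support. Check feasibility and truthfulness exactly, and compute the revenue to additive error $\eps K/8$. This takes polynomial space. Accept if some circuit passes the checks with an estimate above $(1-\frac34\eps)K$. If $\xi\in\mathcal L$, the promised circuit does so. If $\xi\notin\mathcal L$, no circuit does, by Lemma~\ref{lem:menu}. Hence $\mathrm{NEXP}\subseteq\mathrm{PSPACE}$, and the reverse inclusion always holds.
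\end{proof}

\subsection{Proof of Proposition \ref{prop:public}}
\begin{proof}
Suppose ROI targets are public. Serve the bidders in decreasing order of $v_{i,1}/R_i$, with ties broken by index. If a share $q$ remains, offer bidder $i$ the outcomes $(x,x/R_i)$ with $x=\min\{BR_i,\,qv_{i,1}\}$, one for each budget $B$ in her support. This menu does not depend on her report, and she takes the value meant for her own budget. The result is the greedy solution of the fractional knapsack problem $\max\sum_i\min\{B_i,x_i/R_i\}$, which is optimal.

Suppose budgets are public. Consider the linear program that maximizes expected revenue subject to the constraints on the shares, $0\le p_i\le B_i$, $p_i\le x_i/R_i$, and the condition that $x_i$ is non-increasing in $R_i$. By~\eqref{eq:imitate}, every truthful auction satisfies these constraints.

Conversely, take a solution, fix $i$ and $\bt_{-i}$, and write $x(R)$ and $p(R)$ for the value and payment of target $R$. Offer the outcomes $(R\,p(R),\,p(R))$ for all $R$ in the support. A type with target $R'$ can afford a nonzero such outcome exactly when $R'\le R$, and then $R\,p(R)\le x(R)\le x(R')$. So she takes a value between $R'p(R')$ and $x(R')$. This menu system is feasible and earns at least as much as the solution.
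\end{proof}

\subsection{Proof of Theorem \ref{thm:many}}
\begin{proof}
Petrank~\cite{petrank} showed that there are constants $\gamma\in(0,1)$ and $\Delta\ge1$ for which the following problem is NP-hard. We are given a family of triples on $m$ elements, with each element in at most $\Delta$ triples. We must distinguish the case that some disjoint triples cover all elements from the case that any disjoint triples cover at most $(1-\gamma)m$ elements.

Put $\mu=\gamma/10$, $\eta=\gamma/(10\Delta)$ and $\tau=\mu/40$. The items are the elements. For each triple, create a filler of size $3$ who has value $1$ for its three items and $1/(10m)$ for every other item. Add a residual bidder of type $\langle m,1-\tau\rangle$ who has value $1$ for every item. All public values are at most $1$, so the delivered values sum to at most $m$. Therefore~\eqref{eq:account} holds with $m$ in place of $S$. Here $m\le\Pi=m+\sum_i\pi^*_i\le(1+\Delta)m$.

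Suppose there is an exact cover. Offer fixed menus from Lemma~\ref{lem:filler}(2), with $x=3-\Delta\eta$ for the triples of the cover and $x=0$ for the others. Serve each filler equally from her three items. Guards use at most $\Delta\eta/3$ of any item, so this is feasible. The residual bidder receives the rest. Then $\rho=0$ and $\E\sigma\le\frac m3(\Delta\eta+3\mu)\le0.2\gamma m$, so $\OPT\ge\Pi-0.2\tau\gamma m$.

In the other case, fix a feasible menu system and a profile, and let $\rho_i=\pi_i^*-\pi_i(M_i(\bt_{-i}))$. A filler with $x_i>2.6$ gets more than $2.5$ from her own items, and so holds more than half of each. These fillers therefore have disjoint triples, and there are at most $(1-\gamma)m/3$ of them. By Lemma~\ref{lem:filler}, each has $x_i\le3+2\rho_i/\mu$.

If $x_i\le2.6$, the distance from $x_i$ to $A_3$ is at least $\min\{(x_i-\eta)^+,0.15\}\ge(x_i-\eta)/20$. So $x_i\le\eta+40\rho_i/\mu$. Summing over all fillers gives
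\[
\sigma\ge\gamma m-\Delta m\eta-40\rho/\mu,\qquad\text{that is,}\qquad \rho+\tau\sigma\ge0.9\tau\gamma m .
\]
Thus $\OPT\le\Pi-0.9\tau\gamma m$. The two cases differ by a constant fraction of $\Pi$, which proves the theorem.
\end{proof}

\end{document}
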